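# Rigidity of convex and concave multivalued maps in mathematical programs with system of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible set of a mathematical program with system of equilibrium constraints is known to be convex when the equilibrium functions are quasiconcave and the constraint maps are both convex and concave. We ask which semidefinite or hyperbolic constraints define such maps. Let $T$ be a convex and concave map on an open convex set, with nonempty compact values in $\mathbb R^n$, whose graph is cut out by a hyperbolicity cone. We prove that two values of $T$ are homothetic if and only if their singular sets are homothetic. If one singular set has dimension at most $n-3$, as for a generic linear matrix inequality, then $T$ only translates and dilates a fixed body. For constraints of this last kind, we determine when the feasible set is convex for all linear lower level costs. We also extend a theorem of Barvinok to pointed hyperbolicity cones whose singular points have codimension at least three: every compact section of codimension $k\ge2$ and positive dimension meets the closure of the union of the faces of dimension less than $k$.

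**Keywords** Mathematical program with system of equilibrium constraints · Convex and concave multivalued map · Hyperbolicity cone · Linear matrix inequality · Euler characteristic

## 1 Introduction

Throughout, $I$ is an arbitrary index set and $X\subseteq\mathbb R^d$ is nonempty, open and convex. For $i\in I$, put $Y_i=\mathbb R^{n_i}$ and $Y=\prod_{i\in I}Y_i$. Given multivalued maps $T_i:X\multimap Y_i$ and functions $f_i:X\times Y\times Y_i\to\mathbb R$ and $h:X\times Y\to\mathbb R$, consider the following program of Lin [11, Sect. 4].

MPSEC: $\min_{(x,y)}h(x,y)$ subject to $x\in X$, $y_i\in T_i(x)$ and
$$f_i(x,y,v_i)\ge0\quad\text{for all }v_i\in T_i(x)\text{ and all }i\in I.$$

The choice $f_i(x,y,v_i)=\langle u_i,v_i-y_i\rangle$ gives a bilevel program with linear lower level costs.

BL: $\min_{(x,y)}h(x,y)$ subject to $x\in X$ and $y_i\in\operatorname{argmin}_{v_i\in T_i(x)}\langle u_i,v_i\rangle$ for all $i\in I$.

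Such programs are usually nonconvex. Extending a result of Lin and Still [12] (see also [3]), Lemma 4.4 of [11] shows that the feasible set of MPSEC is convex if every $f_i$ is quasiconcave and every $T_i$ is both convex and concave, that is,
$$T_i(\lambda x+(1-\lambda)x')=\lambda T_i(x)+(1-\lambda)T_i(x')\qquad(x,x'\in X,\ 0\le\lambda\le1).\tag{1}$$
Theorems 4.4–4.6 of [11] assume (1). For nonempty compact convex values, (1) is also necessary if BL is to have a convex feasible set for all costs (Lemma 4.1 below). We therefore ask: *which constraint systems satisfy* (1)?

For linear inequalities in $(x,y)$ the answer is classical. Identity (1) holds near almost every point of the domain, and the values may change shape [13, 21]. We answer the question for linear matrix inequalities and, more generally, for constraints given by a hyperbolicity cone. Assume that the values are nonempty compact subsets of $\mathbb R^n$.

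- Under (1), two values are homothetic exactly when their singular sets are. Sets of dimension at most $n-3$ may be ignored in this comparison (Theorem 3.1).
- If the singular set of one value has dimension at most $n-3$, then (1) holds only for maps $x\mapsto\rho(x)K+\gamma(x)$ with $\rho$ and $\gamma$ affine (Theorem 3.2). For a matrix inequality it is enough that the points of corank at least two have dimension at most $n-3$. Theorem 4.1 gives the consequence for MPSEC.

The second result also yields feasible points with special structure. A nonempty compact section of codimension $k$ of a closed convex cone meets a face of dimension at most $k$. For the semidefinite cone this is the Barvinok–Pataki bound [15]. Barvinok [2] improved "at most $k$" to "less than $k$" for that cone, apart from trivial cases, and Faybusovich [8] gave a version for Euclidean Jordan algebras. Theorem 5.1 obtains this improvement, up to closure, for every pointed hyperbolicity cone whose singular points have codimension at least three. No matrix representation is needed; by the recent preprint [14], one need not exist. A different topological approach to hidden convexity, through continuous selections of Lagrangian maximizers, is given in [4].

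Our main tools are the analytic dependence of eigenvalues on one parameter and the Euler characteristic of semialgebraic sets. The proof is modelled on the Chern–Lashof theorem [5], by which a smooth closed submanifold whose generic height functions have two critical points is a convex hypersurface. Encoding a difference of convex bodies by Euler characteristics goes back to [17], and our final double count is the device behind Schapira's inversion formula [19]. The link between faces of hyperbolicity cones and fibres of the Gauss map is studied in [16].

## 2 Preliminaries

We write $\operatorname{ri}$ for relative interior, $h_K$ for the support function of a compact convex set $K$, and $\mathbb S^{n-1}$ for the unit sphere of $\mathbb R^n$. A *homothety* is a map $y\mapsto\rho y+\gamma$ with $\rho>0$.

**Definition 2.1** [11] A multivalued map is *concave* if (1) holds with $\supseteq$, and *convex* if (1) holds with $\subseteq$.

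A homogeneous polynomial $p$ on $\mathbb R^N$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and, for every $z$, all roots of $\lambda\mapsto p(z-\lambda e)$ are real. These roots $\lambda_1(z)\le\lambda_2(z)\le\cdots$ are the *eigenvalues* of $z$. The *hyperbolicity cone* is $\Lambda=\{z:\lambda_1(z)\ge0\}$.

**Theorem 2.1** [1, 9, 10, 18] *Let $p$ be hyperbolic with respect to $e$.*

1. *The function $\lambda_1$ is concave, and $p$ is hyperbolic with respect to every interior point of $\Lambda$, with the same cone.*
2. *$\lambda_j(z+c)\ge\lambda_j(z)$ for all $j$, all $z$ and all $c\in\Lambda$.*
3. *Along any line, the eigenvalues can be relabelled as real analytic functions of the parameter.*
4. *Every face of $\Lambda$ is exposed.*

A point $z$ is *singular* if $p(z)=0$ and $\nabla p(z)=0$. Since $p=p(e)\prod_j\lambda_j$, part 3 shows that $z$ is singular if and only if $0$ is a multiple eigenvalue of $z$. Deleting repeated factors of $p$ does not change $\Lambda$ and can only shrink the singular set. When there are no repeated factors, the singular set has dimension at most $N-2$.

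**Definition 2.2** A map $T:X\multimap\mathbb R^n$ is *hyperbolic* if its values are nonempty and compact and
$$T(x)=\{y:(1,x,y)\in\Lambda\},$$
where $\Lambda\subseteq\mathbb R^{1+d+n}$ is the cone of a hyperbolic polynomial without repeated factors. The *singular set* of $T(x)$ is
$$S(x)=\{y\in T(x):(1,x,y)\text{ is singular}\}.$$
We say that $T$ is *without ridges* if $\dim S(x_0)\le n-3$ for some $x_0\in X$. Here $\dim\emptyset=-\infty$.

Every hyperbolic map is concave. The main example is $T(x)=\{y:M(x,y)\succeq0\}$, with nonempty compact values, where $M$ is an affine symmetric matrix function that is positive definite somewhere. In this case $M$ has corank at least two at every point of $S(x)$. Symmetric matrices of corank at least two have codimension three, so $T$ is without ridges for generic $M$.

We use the following facts on semialgebraic sets [7]. A semialgebraic equivalence relation has a semialgebraic set of representatives. Dimension obeys the fibre formula. The semialgebraic Euler characteristic $\chi$ is additive, agrees with the usual one on compact sets, and is multiplicative for maps whose fibres all have the same $\chi$. Finally, let $\psi$ be continuous and semialgebraic on a compact set. For each $\lambda$ and all small $\delta>0$ there are homotopy equivalences
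$$\{\psi\le\lambda+\delta\}\simeq\{\psi\le\lambda\},\qquad\{\psi\le\lambda-\delta\}\simeq\{\psi<\lambda\}.\tag{2}$$

A *critical zero* of a Lipschitz function $\psi$ on $\mathbb S^{n-1}$ is a point $u$ with $\psi(u)=0$ and $0\in\partial\psi(u)$, where $\partial$ is Clarke's generalized gradient [6].

**Lemma 2.1** *Suppose $\psi$ has no critical zero in a closed set $C\subseteq\mathbb S^{n-1}$. Then the same holds for every $\psi'$ sufficiently close to $\psi$ in the Lipschitz norm. If $C=\mathbb S^{n-1}$, then also $\{\psi'\le0\}\simeq\{\psi\le0\}$.*

*Proof* By upper semicontinuity of $\partial\psi$ and a partition of unity, there are $\eta>0$ and a smooth vector field $v$ such that $\langle g,v(u)\rangle\le-2$ whenever $u\in C$, $|\psi(u)|\le\eta$ and $g\in\partial\psi(u)$. For $\psi'$ close to $\psi$ we have $|\psi'-\psi|<\eta$, and $\langle g,v(u)\rangle\le-1$ for the same $u$ and all $g\in\partial\psi'(u)$. This gives the first claim. If $C=\mathbb S^{n-1}$, the flow of $v$ deformation retracts $\{\psi\le\eta\}$ onto each of the two sublevel sets. ∎

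## 3 Convex and concave hyperbolic maps

In this section we determine how the values of a hyperbolic map can vary. Until Theorem 3.2, $T$ is a hyperbolic map that is also convex.

Put $k=d+1$ and $N=k+n$. Let $\pi:\mathbb R^N\to\mathbb R^k$ be the projection, and let $\Omega$ be the open cone generated by $\{1\}\times X$. For $E\subseteq\mathbb R^N$ write $E[\omega]=\{y:(\omega,y)\in E\}$. Then (1) becomes
$$\Lambda[\omega+\omega']=\Lambda[\omega]+\Lambda[\omega']\qquad(\omega,\omega'\in\Omega).\tag{3}$$
Call a face of $\Lambda$ *persistent* if it meets $\pi^{-1}(\Omega)$. Call a family of faces *semialgebraic* if the union of their relative interiors is semialgebraic.

**Lemma 3.1** *Every persistent face $F$ satisfies $\Omega\subseteq\pi(\operatorname{ri}F)$. For a semialgebraic family $\mathcal F$ of persistent faces, the number*
$$q(\mathcal F)=\dim\bigcup_{F\in\mathcal F}(\operatorname{ri}F)[\omega]$$
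*does not depend on $\omega\in\Omega$, and $\dim\bigcup_{F\in\mathcal F}\operatorname{ri}F=q(\mathcal F)+k$. If sets $E_F$ depend semialgebraically on $F$ and $\dim E_F\le\dim F-k+j$, then $\dim\bigcup_{F\in\mathcal F}E_F\le q(\mathcal F)+j$.*

*Proof* Let $c\in F$ with $\pi c=\omega\in\Omega$, and let $\omega'\in\Omega$. For small $\varepsilon>0$ we have $\omega-\varepsilon\omega'\in\Omega$. By (3), $c=c'+c''$ with $c',c''\in\Lambda$ and $\pi c'=\varepsilon\omega'$. Then $c'\in F$, so $\Omega\subseteq\pi F$. As $\Omega$ is open, $\Omega\subseteq\operatorname{ri}\pi F=\pi(\operatorname{ri}F)$. Thus $(\operatorname{ri}F)[\omega]$ has dimension $\dim F-k$ for every $\omega\in\Omega$.

Choose semialgebraically one point in the relative interior of each $F\in\mathcal F$. Let $R_m$ be the set of points chosen in faces of dimension $m$. Relative interiors of distinct faces are disjoint, so the fibre formula gives
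$$q(\mathcal F)=\max_m(\dim R_m+m-k).$$
The same formula gives the other assertions. ∎

In particular, the family of all persistent faces is semialgebraic, since membership can be tested over one fixed $\omega$. Taking $F=\Lambda$ shows that every value of $T$ has interior points.

Near a nonsingular point $c\in\partial\Lambda$ the function $\lambda_1$ is analytic. Its gradient $\nu(c)$ is the only linear functional that is nonnegative on $\Lambda$, vanishes at $c$ and equals $1$ at $e$. Call such a point $c$ *regular* if the Gauss map $\nu$, restricted to $\partial\Lambda$, has constant rank near $c$. Otherwise call it *exceptional*.

**Lemma 3.2** *On the relative interior of a proper face of $\Lambda$, the points are all singular, all regular or all exceptional. The exceptional points form a semialgebraic set of dimension at most $N-2$.*

*Proof* Let $c,c'\in\operatorname{ri}F$, and write $c=\theta c'+(1-\theta)c''$ with $c''\in F$ and $0<\theta<1$. Theorem 2.1(2) gives $0\le\theta\lambda_2(c')\le\lambda_2(c)$. So $c'$ is singular whenever $c$ is.

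Suppose both are nonsingular. Then $\nu(c)=\nu(c')$, and $g=\nu(c)-\lambda_1$ is a nonnegative convex function vanishing on $F$. Hence $g(c+\theta v)\le\theta g(c'+v)$ for all $v$, which gives
$$0\preceq\theta\nabla^2g(c)\preceq\nabla^2g(c').$$
By symmetry the two Hessians have the same rank. This is the rank of the Gauss map, because $\nabla\lambda_1$ is constant in the direction $e$.

By analyticity, a point is regular exactly when this rank is maximal on its connected component of the nonsingular part of $\partial\Lambda$. The first claim follows. The exceptional points are also nowhere dense in that $(N-1)$-dimensional manifold, which gives the second. ∎

We accordingly speak of singular, regular and exceptional faces. By the two lemmas, $\dim S(x)$ does not depend on $x$, and
$$q(\text{singular persistent faces})=\dim S(x)\le n-2.\tag{4}$$
The absence of repeated factors is used only for this inequality.

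Now fix distinct $x_1,x_2\in X$ and put $A=T(x_1)$ and $B=T(x_2)$. We restrict $p$, $\Lambda$ and $\Omega$ to the subspace lying over the span of $(1,x_1)$ and $(1,x_2)$, and use these two vectors as a basis. This subspace meets $\operatorname{int}\Lambda$, so we may take $e$ in it. Restriction then does not change which points are singular. Lemmas 3.1 and 3.2 apply to the restricted cone, and (4) remains valid.

So from here through Theorem 3.1 we have $k=2$, $N=n+2$ and
$$\Lambda[(s,t)]=sA+tB\qquad(s,t\ge0,\ s+t>0).$$
After a linear change of coordinates that only translates $A$, we may take $e=(1,1,0)$. Then $0$ is an interior point of $K=A+B$.

**Lemma 3.3** *Let $w=(s_0,t_0,y_0)$ with $s_0\ne t_0$. Let $\mathcal F_0$ be the family of singular persistent faces $F$ with $w\notin\operatorname{span}F$. If $q(\mathcal F_0)\le n-3$, then $A$ and $B$ are homothetic.*

*Proof* The case $n=1$ is trivial, so let $n\ge2$. For $z=(s,t,y)$ and $u\in\mathbb S^{n-1}$ put
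$$\phi_z(u)=s\,h_A(u)+t\,h_B(u)-\langle u,y\rangle,\qquad\xi_u(z)=\frac{\phi_z(u)}{h_K(u)},\qquad\kappa(z)=\chi\{u:\phi_z(u)\le0\}.$$
The map $u\mapsto\xi_u$ is injective and $\xi_u(e)=1$. The functional $\xi_u$ is nonnegative on the part of $\Lambda$ over the positive quadrant and vanishes at a point over $(1,1)$. By convexity it is nonnegative on $\Lambda$.

Note that $\kappa(z-\lambda e)=\chi\{u:\xi_u(z)\le\lambda\}$. We will show that this function of $\lambda$ has only two jumps for generic $z$, and deduce that $\phi_z\equiv0$ for some $z\ne0$.

*Step 1: contacts.* Let $A(u)$ and $B(u)$ be the sets of maximizers of $\langle u,\cdot\rangle$ on $A$ and $B$. Call $(z,u)$ a *contact* if
$$z=s(1,0,a)+t(0,1,b)\quad\text{for some }s,t\in\mathbb R,\ a\in A(u),\ b\in B(u).$$
For any such representation, call $c=(1,1,a+b)\in\partial\Lambda$ a *base point* of the contact. The smallest face $F$ containing $c$ contains $(1,0,a)$ and $(0,1,b)$. Hence $z\in\operatorname{span}F$ and $p(z)=0$.

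By compactness, the contacts form a closed set, and limits of base points of converging contacts are base points of the limit. The set $V$ of all $z$ occurring in a contact is closed too.

The generalized gradient of $\phi_z$ at $u$ lies in the tangential projection of $sA(u)+tB(u)-y$. Every vector in this set has normal component $\phi_z(u)$. Therefore $(z,u)$ is a contact whenever $u$ is a critical zero of $\phi_z$. By Lemma 2.1, $\kappa$ is locally constant outside $V$, and $V\subseteq\{p=0\}$.

*Step 2: a generic plane.* Let $P:\mathbb R^{N}\to\mathbb R^n$ be the linear map with $Pw=Pe=0$ and $P(0,0,y)=y$. Its fibre $\Pi_y$ over $y$ is the plane of points
$$z(\tau,\lambda)=(0,0,y)+\tau w-\lambda e.$$
We claim that almost every $y$ has the following property.

(a) If $z\in\Pi_y$ is singular, then every base point of every contact $(z,u)$ is regular.

If (a) fails, then $z\in\operatorname{span}F$ for a persistent face $F$ that is singular or exceptional. So $y$ belongs to one of the following sets $E_F$.

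| Face $F$ | Bound for $q$ | $E_F$ | Bound for $\dim E_F$ |
|---|---|---|---|
| singular, $w\notin\operatorname{span}F$ | $n-3$ | $P(\operatorname{span}F)$ | $\dim F$ |
| singular, $w\in\operatorname{span}F$ | $n-2$ | $P(\operatorname{span}F)$ | $\dim F-1$ |
| exceptional | $n-2$ | $P(\text{singular points of }\operatorname{span}F)$ | $\dim F-1$ |

In the last row, the singular points form a proper algebraic subset of $\operatorname{span}F$. By Lemma 3.1, in each row the union of the sets $E_F$ has dimension at most $n-1$. This proves the claim.

Next, by the constant rank theorem, we can cover the regular points by countably many open sets $O\subseteq\partial\Lambda$ on which $\nu$ is a submersion onto a connected embedded analytic manifold $\Xi$. Put
$$\mathcal E=\{(z,\xi):\xi\in\Xi,\ \xi(z)=0,\ \eta(z)=0\text{ for all }\eta\text{ tangent to }\Xi\text{ at }\xi\}.$$
Tangent vectors to $\Xi$ vanish at $e$, while $\xi(e)=1$. Thus $\mathcal E$ is a vector bundle over $\Xi$, and a connected analytic manifold of dimension $N-1=n+1$. Moreover,
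$$c\in\Lambda,\quad\xi\in\Xi,\quad\xi(c)=0\quad\Longrightarrow\quad(c,\xi)\in\mathcal E,\tag{5}$$
because the nonnegative function $\xi'\mapsto\xi'(c)$ on $\Xi$ has a minimum at $\xi$.

In particular, $c\mapsto(c,\nu(c))$ maps $O$ injectively into $\mathcal E$. The dimensions agree, so the image is open. Since $p(z)=0$ on this image, $p(z)=0$ on all of $\mathcal E$. By Sard's theorem, almost every $y$ also has the following property.

(b) For each of these manifolds $\mathcal E$, the set $\{(z,\xi)\in\mathcal E:z\in\Pi_y\}$ is empty or an analytic submanifold of dimension one.

Fix $y\ne0$ satisfying (a) and (b). By Theorem 2.1(3), the zero set of $p$ in $\Pi_y$ is a union of finitely many distinct analytic graphs
$$\Gamma_j=\{z(\tau,\mu_j(\tau)):\tau\in\mathbb R\},$$
which we call *branches*. Distinct branches meet only over a discrete set of values of $\tau$, and their common points are singular.

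*Step 3: contacts near a crossing.* Let $z_*\in\Pi_y$ lie on at least two branches, and put $U=\{u:(z_*,u)\text{ is a contact}\}$. Fix $u\in U$. The base points of $(z_*,u)$ form a compact convex set. By (a) they are regular, and $\nu=\xi_u$ at each of them. Choose one of the sets $O$ containing a base point, and let $\Xi=\nu(O)$.

Consider the base points that have a neighbourhood in $\partial\Lambda$ mapped by $\nu$ into $\Xi$. They form a nonempty open subset of the set of base points. This subset is also closed. Indeed, a limit $\bar c$ of such points lies in a set $O'$ of the cover, and $\nu:O'\to\Xi'$ is an open map. So $\Xi$ contains a neighbourhood of $\xi_u$ in $\Xi'$, whose preimage is a neighbourhood of $\bar c$. Hence all base points belong to this subset.

By compactness, every contact $(z,u')$ close to $(z_*,u)$ therefore has $\xi_{u'}\in\Xi$. Applying (5) to $(1,0,a)$ and $(0,1,b)$ gives $(z,\xi_{u'})\in\mathcal E$. By (b), those with $z\in\Pi_y$ lie on a single analytic arc. The product $\prod_j(\mu_j(\tau)-\lambda)$ vanishes on this arc, so one of its factors vanishes identically. Thus all these contacts have $z$ on one branch through $z_*$.

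If $z$ is constant on the arc, all these contacts have $z=z_*$. If it is not, then $u$ is isolated in $U$. The points $u$ near which all contacts in $\Pi_y$ have $z=z_*$ form an open subset of $U$. The remaining points are isolated and form a compact set, so they are finite in number.

We can therefore partition $U$ into compact sets $U_j$, possibly empty, indexed by the branches through $z_*$. We can also choose disjoint open sets $W_j\supseteq U_j$ and a neighbourhood $Q$ of $z_*$ in $\Pi_y$ such that
$$(z,u)\in Q\times W_j\text{ is a contact}\quad\Longrightarrow\quad z\in\Gamma_j.\tag{6}$$

*Step 4: jumps are constant along branches.* Away from crossings, let $m_j(\tau)$ be the jump of $\lambda\mapsto\kappa(z(\tau,\lambda))$ at $\mu_j(\tau)$. It is locally constant by Step 1. We show that it does not change at a crossing $z_*$.

Take semialgebraic Lipschitz functions $\theta_j:\mathbb S^{n-1}\to[0,1]$, supported in $W_j$ and equal to $1$ on an open neighbourhood $W_j'$ of $U_j$. For a tuple $\mathbf z=(z_j)$ of points of $Q$, put
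$$\psi_{\mathbf z}=\phi_{z_*}+\sum_j\theta_j\,(\phi_{z_j}-\phi_{z_*}).$$
Outside $\bigcup_jW_j'$ the function $\phi_{z_*}$ has no critical zero. By Lemma 2.1, neither has $\psi_{\mathbf z}$, once $Q$ is small. On $W_j'$ we have $\psi_{\mathbf z}=\phi_{z_j}$. So by (6), $\psi_{\mathbf z}$ has no critical zero at all if $z_j\notin\Gamma_j$ for every $j$.

The supports of the $\theta_j$ are disjoint, so additivity of $\chi$ gives
$$\chi\{\psi_{\mathbf z}\le0\}=\text{const}+\sum_j\kappa_j(z_j)$$
for certain functions $\kappa_j$ on $Q$. By Lemma 2.1, $\kappa_j$ is locally constant on $Q\setminus\Gamma_j$.

Now let $z\in Q$ lie on no branch. Every convex combination of $\phi_z$ and $\psi_{(z,\dots,z)}$ equals $\phi_z$ on $\bigcup_jW_j'$ and is close to $\phi_{z_*}$, so it has no critical zero. Hence
$$\kappa(z)=\text{const}+\sum_j\kappa_j(z).$$
Take for $Q$ a rectangle in $(\tau,\lambda)$ that each branch through $z_*$ cuts into two connected parts. Then $m_j$ is the difference of the values of $\kappa_j$ on these two parts, on both sides of the crossing. Thus each $m_j$ is constant.

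*Step 5: there are only two jumps.* The point $z(0,\lambda)=(-\lambda,-\lambda,y)$ belongs to $V$ exactly when $y\in-\lambda\,\partial K$. This happens for two values of $\lambda$. Each of the two points is a nonzero multiple of its base point. By (a) it is nonsingular, so it lies on only one branch. Every other branch is outside $V$ at $\tau=0$ and so has $m_j=0$. Therefore, for almost every $y$ and all but countably many $\tau$, the function $\lambda\mapsto\kappa(z(\tau,\lambda))$ has at most two jumps.

Let $\Sigma=\{\xi_u:u\in\mathbb S^{n-1}\}$. The support function of $\Sigma$ is differentiable almost everywhere. So for almost every $z$, the function $u\mapsto\xi_u(z)$ has a unique minimizer and a unique maximizer. By (2), $\lambda\mapsto\kappa(z-\lambda e)$ then jumps from $0$ to $1$ at the minimum value. At the maximum value it jumps from $1$, the Euler characteristic of a compact retract of the punctured sphere, to $\chi(\mathbb S^{n-1})\in\{0,2\}$. These account for both jumps.

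Let $D$ be the open set of those $z$ for which $\phi_z$ takes both signs. We have shown that $\kappa=1$ on a dense subset of $D$. By Step 1, $\kappa=1$ on $D\setminus\{p=0\}$. By (2), $\kappa(z-\lambda e)$ is right continuous in $\lambda$, so $\kappa=1$ on all of $D$. Since $D=-D$, additivity gives
$$\chi\{u:\xi_u(z)=0\}=2-\chi(\mathbb S^{n-1})=\chi(\mathbb S^n)\qquad(z\in D).\tag{7}$$

*Step 6: a double count.* Suppose that $\phi_z\not\equiv0$ for all $z\ne0$. Then $\Sigma$ affinely spans the $(n+1)$-dimensional hyperplane $\{\xi:\xi(e)=1\}$. Since $\dim\Sigma=n-1$, we can choose $\zeta\in\operatorname{ri}(\operatorname{co}\Sigma)\setminus\Sigma$. The unit sphere $Z$ of $\ker\zeta$ has dimension $n$ and is contained in $D$. Consider
$$J=\{(z,u)\in Z\times\mathbb S^{n-1}:\xi_u(z)=0\}.$$
Projecting to $Z$ and using (7) gives $\chi(J)=\chi(\mathbb S^n)^2$. The fibres over $\mathbb S^{n-1}$ are spheres of dimension $n-1$, because $\xi_u$ and $\zeta$ are linearly independent. So $\chi(J)=\chi(\mathbb S^{n-1})^2$. One of these numbers is $0$ and the other is $4$, a contradiction.

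Hence $s\,h_A+t\,h_B=\langle\cdot,y\rangle$ for some $(s,t,y)\ne0$, and necessarily $(s,t)\neq0$. Adding the values at $u$ and $-u$ shows that $st<0$, since $A$ and $B$ have positive widths. Thus $A$ and $B$ are homothetic. ∎

**Theorem 3.1** *Let $T:X\multimap\mathbb R^n$ be a hyperbolic map that is convex, and let $x_1,x_2\in X$. The following are equivalent.*

1. *Some homothety maps $T(x_1)$ onto $T(x_2)$.*
2. *Some homothety maps $S(x_1)$ onto $S(x_2)$.*
3. *For some homothety $\sigma$, the symmetric difference of $\sigma S(x_1)$ and $S(x_2)$ has dimension at most $n-3$.*

*Proof* We may assume $x_1\ne x_2$ and use the notation above. For a homothety $\sigma(y)=\rho y+\gamma$, put $w=(\rho,-1,-\gamma)$. Then
$$w=\rho(1,0,y)-(0,1,\sigma y)\quad\text{for every }y.\tag{8}$$

Let $F$ be a singular persistent face, exposed by a functional $\xi\ge0$. The sets $F_1=F[(1,0)]$ and $F_2=F[(0,1)]$ are nonempty subsets of $S(x_1)$ and $S(x_2)$. Suppose there are $a\in F_1$ with $\sigma a\in B$ and $b\in F_2$ with $\sigma^{-1}b\in A$. By (8),
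$$0\ge-\xi(0,1,\sigma a)=\xi(w)=\rho\,\xi(1,0,\sigma^{-1}b)\ge0.$$
Hence, under this supposition,
$$\sigma a\in F_2\quad\text{and}\quad w\in\operatorname{span}F.\tag{9}$$

If $\sigma A=B$, then (9) applies to every $a\in S(x_1)$, with $F$ the smallest face containing $(1,0,a)$. So $\sigma S(x_1)\subseteq S(x_2)$, and the reverse inclusion follows by symmetry. Thus 1 implies 2. Clearly 2 implies 3.

Assume 3. By (9), every singular persistent face with $w\notin\operatorname{span}F$ satisfies
$$\sigma F_1\subseteq\sigma S(x_1)\setminus S(x_2)\quad\text{or}\quad F_2\subseteq S(x_2)\setminus\sigma S(x_1).$$
Compute $q$ over $(1,0)$ for the faces of the first kind, and over $(0,1)$ for those of the second kind. This gives $q(\mathcal F_0)\le n-3$, and Lemma 3.3 yields 1. ∎

**Theorem 3.2** *Let $T:X\multimap\mathbb R^n$ be a hyperbolic map without ridges. Then $T$ is convex if and only if*
$$T(x)=\rho(x)K+\gamma(x)\qquad(x\in X)\tag{10}$$
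*for a convex body $K$ and affine maps $\rho:X\to(0,\infty)$ and $\gamma:X\to\mathbb R^n$.*

*Proof* A map of the form (10) satisfies (1). Conversely, let $T$ be convex. By (4), $\dim S(x)\le n-3$ for all $x$. By Theorem 3.1, all values are homothetic to one value $K$, so (10) holds with some functions $\rho$ and $\gamma$. By (1), $\rho(x)h_K(u)+\langle u,\gamma(x)\rangle$ is affine in $x$ for every $u$. Adding the expressions for $u$ and $-u$ shows that $\rho$ is affine. Then so is $\gamma$. ∎

**Remark** None of the hypotheses of Theorem 3.2 can be omitted. Each of the following maps satisfies (1) and has values that are not homothetic.

1. For $x_1,x_2>0$, let $T(x)=\{(y',y'')\in\mathbb R^2\times\mathbb R^2:\|y'\|\le x_1,\ \|y''\|\le x_2\}$. This map is hyperbolic and $\dim S(x)=n-2$. So the bound $n-3$ is sharp.
2. For $x_1,x_2>0$, let $T(x)=\{y\in\mathbb R^3:y_3\ge y_1^2/x_1+y_2^2/x_2\}$. It equals $x_1\{(s,0,t):t\ge s^2\}+x_2\{(0,s,t):t\ge s^2\}$. It is given by a $3\times3$ linear matrix inequality of corank at most one, but its values are unbounded.
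3. For $0<x<1$, let $T(x)=(1-x)A+xB$, where $A$ is a ball and $B$ is an ellipsoid that is not a ball. The values are smooth and compact, and the graph is the projection of a set given by linear matrix inequalities. So auxiliary variables cannot be allowed.

## 4 Convex programs with system of equilibrium constraints

In this section we return to MPSEC. We first record a converse of [11, Lemma 4.4].

**Lemma 4.1** *Let every $T_i$ have nonempty compact convex values. The feasible set of BL is convex for all costs $(u_i)_{i\in I}$ if and only if every $T_i$ is convex and concave.*

*Proof* Sufficiency is a case of [11, Lemma 4.4]. For necessity, note that the projection of the feasible set to $X\times Y_i$ is the graph of the solution map of follower $i$. If this graph is convex, then $x\mapsto\min_{v_i\in T_i(x)}\langle u_i,v_i\rangle$ is affine. As $u_i$ is arbitrary, the two sides of (1) have the same support function. ∎

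**Theorem 4.1** *For each $i\in I$, let $T_i:X\multimap Y_i$ be a hyperbolic map without ridges. The following are equivalent.*

1. *The feasible set of MPSEC is convex for all quasiconcave functions $f_i$.*
2. *The feasible set of BL is convex for all costs $(u_i)_{i\in I}$.*
3. *For every $i$, $T_i(x)=\rho_i(x)K_i+\gamma_i(x)$ with $K_i$ a convex body, $\rho_i$ positive and affine, and $\gamma_i$ affine.*

*Proof* Linear functions are quasiconcave, so 1 implies 2. Lemma 4.1 and Theorem 3.2 show that 2 implies 3. Finally, 3 implies 1 by [11, Lemma 4.4]. ∎

**Remark** In the situation of Theorem 4.1(3), substitute $y_i=\rho_i(x)\bar y_i+\gamma_i(x)$ in BL. Follower $i$ then minimizes $\langle u_i,\bar y_i\rangle$ over $K_i$, a problem that does not involve $x$. So for hyperbolic maps without ridges, the convexity criterion of [11, 12] covers BL only when the leader has no influence on the normalized decisions of the followers.

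## 5 Feasible points on faces of small dimension

In this section the parameter is the right hand side of a conic system in standard form. Let $\Lambda^{<k}$ denote the union of the faces of $\Lambda$ of dimension less than $k$.

**Theorem 5.1** *Let $\Lambda\subseteq\mathbb R^N$ be a hyperbolicity cone that contains no line and whose singular points form a set of dimension at most $N-3$. Let $\pi:\mathbb R^N\to\mathbb R^k$ be linear and surjective, with $2\le k<N$ and $\Lambda\cap\ker\pi=\{0\}$. Put $G(\omega)=\Lambda\cap\pi^{-1}(\omega)$.*

1. *The map $G$ is not convex on any nonempty open convex subset of $\pi\Lambda$.*
2. *For every $\omega\in\pi\Lambda$, the set $G(\omega)$ meets the closure of $\Lambda^{<k}$.*

*Proof* (1) Suppose $G$ is convex on such a set. Choose coordinates in which $\pi$ is the projection and this set meets $\{1\}\times\mathbb R^{k-1}$. We obtain a hyperbolic map $T$ that is convex, with $n=N-k$. By Lemma 3.1, $\dim S(x)\le N-3-k=n-3$. So $T$ has the form (10).

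Extend $\rho$ and $\gamma$ to linear maps on $\mathbb R^k$. Since $k\ge2$, there is $\omega\ne0$ with $\rho(\omega)=0$. Put $z=(\omega,\gamma(\omega))$. Over $\Omega$, the cone $\Lambda$ is locally invariant under translation by $z$. Hence $\nu(c)(z)=0$ on a nonempty open subset of the nonsingular part $\mathcal M$ of $\partial\Lambda$.

Projection along $e$ identifies $\mathcal M$ with the complement in $\mathbb R^{N-1}$ of a closed semialgebraic set of dimension at most $N-3$. So $\mathcal M$ is a connected analytic manifold, and $\nu(c)(z)=0$ on all of it. Thus the Lipschitz function $\lambda_1$ has zero derivative in the direction $z$ on $\mathcal M+\mathbb Re$, a set of full measure. It follows that $\lambda_1(\pm z)=\lambda_1(0)=0$, so $\Lambda$ contains the line $\mathbb Rz$. This is a contradiction.

(2) The map $\pi$ is proper on $\Lambda$, so the image of the closure of $\Lambda^{<k}$ is closed. If the claim fails, this image misses an open ball $X'\subseteq\pi\Lambda$.

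Let $c$ be an extreme point of $G(\omega)$ with $\omega\in X'$, and let $F$ be the smallest face of $\Lambda$ containing $c$. Extremality makes $\pi$ injective on $\operatorname{span}F$, and $\dim F\ge k$. So $\pi$ maps $\operatorname{span}F$ bijectively onto $\mathbb R^k$. The relative boundary of $F$ lies in $\Lambda^{<k}$, so $X'$ misses the boundary of $\pi F$. Hence $X'\subseteq\pi F$.

The inverse of $\pi|_F$ is therefore an affine selection of $G$ on $X'$ passing through $c$. If $\omega=\lambda\omega'+(1-\lambda)\omega''$ with $\omega',\omega''\in X'$, we get $c\in\lambda G(\omega')+(1-\lambda)G(\omega'')$. Since $G(\omega)$ is the convex hull of its extreme points, $G$ is convex on $X'$. This contradicts (1). ∎

**Remark** Take for $\Lambda$ the cone of positive semidefinite $m\times m$ matrices, and let $k=\binom{r+2}2$ with $r\ge1$ and $m\ge r+2$. Then $\Lambda^{<k}$ is the closed set of positive semidefinite matrices of rank at most $r$, and Theorem 5.1(2) is Barvinok's theorem [2]. The nonnegative orthant has singular points of codimension two, and both conclusions fail for it.

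As an application outside the setting of [2, 8], we treat the operator norm.

**Corollary 5.1** *Let $1\le r<l\le m$, and let $L:\mathbb R^{m\times l}\to\mathbb R^j$ be linear with $j\le(l-r)(m-r)$. For every matrix $Z$ of operator norm at most $1$, there is a matrix $Z'$ of operator norm $1$ with $LZ'=LZ$ and at least $r+1$ singular values equal to $1$. In particular, for $2\le l\le m$, every linear image of the Stiefel manifold $\{Z:Z^{\mathsf T}Z=I_l\}$ in $\mathbb R^{m-l+1}$ is convex.*

*Proof* We may assume that $L$ is surjective and $j\ge1$. The cone $\Lambda=\{(t,Z):\|Z\|\le t\}$ is the hyperbolicity cone of $\det(t^2I_l-Z^{\mathsf T}Z)$, with $N=lm+1$. Its singular points are those where at least two singular values equal $t$. To specify one with $t>0$, we choose $t$, a plane in $\mathbb R^l$, an isometry of this plane into $\mathbb R^m$, and a remaining block. So these points have dimension at most
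$$1+2(l-2)+(2m-3)+(l-2)(m-2)=N-3.$$

Take $\pi(t,Z)=(t,LZ)$ and $k=j+1<N$. Suppose exactly $s\le r$ singular values equal $t>0$. Then the complementary block can be perturbed freely, so the smallest face containing $(t,Z)$ has dimension at least $1+(l-s)(m-s)\ge k$. Hence $\Lambda^{<k}$ lies in the closed set where at least $r+1$ singular values equal $t$, and Theorem 5.1(2) applies.

For the last claim take $r=l-1$. The Stiefel manifold then has the same image as the unit ball of the operator norm. ∎

**Remark** Song and Xia [20] proved that with at most $m-l$ linear constraints, the Stiefel manifold and its convex hull give the same optimal value for one further linear function. For $l\ge2$ and equality constraints, Corollary 5.1 shows that they give the same set of values.

We do not know whether the condition on singular points in Theorems 3.2 and 5.1 can be replaced by irreducibility of $p$.
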